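\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Efficient drift estimation for the fractional Ornstein-Uhlenbeck sheet from a sparse grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ solve the Langevin equation
$$X_{t,s}=-\theta\int_0^t\!\int_0^s X_{u,v}\,dv\,du+B^{\alpha,\beta}_{t,s},\qquad (t,s)\in[0,T]\times[0,S],$$
where $\theta>0$ and $B^{\alpha,\beta}$ is a fractional Brownian sheet. For all $\alpha,\beta\in(0,1)$ we show that the optimal rate for estimating $\theta$ is $(TS)^{3/4}$ and that the optimal asymptotic variance is $9\pi\sqrt\theta/8$. We then give a necessary and sufficient condition for this accuracy to be attainable from the values of $X$ on an $m\times n$ grid. When $|\alpha-\beta|<\frac12$, the condition is that $m$, $n$ and $mn/\sqrt{TS}$ tend to infinity. It changes form at $|\alpha-\beta|=\frac12$. Whenever it holds, the maximum likelihood estimator on the grid attains the bound. Thus, unlike in the one-parameter model, the mesh can tend to infinity with no asymptotic loss of information.
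\end{abstract}

{\bf 2020 AMS Classification Numbers:} 62M40, 62F12, 60G22, 60H15.

\section{Introduction}

Let $B=B^{\alpha,\beta}$ be a fractional Brownian sheet with known Hurst parameters $\alpha,\beta\in(0,1)$. The fractional Ornstein-Uhlenbeck sheet is the solution of
\begin{equation}\label{eq}
X_{t,s}=-\theta\int_0^t\!\int_0^s X_{u,v}\,dv\,du+B_{t,s},\qquad (t,s)\in[0,T]\times[0,S].
\end{equation}
The drift $\theta>0$ is unknown. We ask how accurately it can be estimated as $TS\to\infty$, and how much of the field must be observed to reach that accuracy.

For the one-parameter process, see \cite{HN} for least squares and \cite{KB}, \cite{BK} for maximum likelihood, whose asymptotic variance does not depend on the Hurst index. Sampling at a fixed step loses a positive proportion of the information, already for Brownian noise \cite{DF}. Much less is known for the sheet. Sottinen and Tudor \cite{SoTu} studied maximum likelihood for equations with additive fractional sheet noise by means of a Girsanov transform (see also \cite{ENO}). Our starting point is the paper of Clarke De la Cerda and Tudor \cite{CT} on the consistency and fluctuations of a least squares estimator for (\ref{eq}) when $\alpha,\beta\in(\frac12,\frac58)$. From it we use only the representation of $X$ by a Bessel kernel. Both \cite{SoTu} and \cite{CT} assume a continuous record. To our knowledge, no efficiency bound was known even in that setting. Other hyperbolic equations have been studied on bounded spatial domains, under discrete, spectral or local observations \cite{Ma}, \cite{LiuL}, \cite{Zi}. A one-parameter relative of (\ref{eq}) is the undamped oscillator, for which the limit laws are not Gaussian \cite{LinL}.

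We first show that the continuous record is locally asymptotically normal at the rate $(TS)^{3/4}$, with information
\begin{equation*}
\I(\theta)=\frac{8}{9\pi\sqrt\theta}
\end{equation*}
for all $\alpha,\beta$ (Theorem \ref{t1}). Our main result concerns the observations
\begin{equation}\label{grid}
X_{iT/m,\;lS/n},\qquad 1\le i\le m,\quad 1\le l\le n .
\end{equation}
After exchanging the coordinates if necessary, we assume throughout that $\delta:=\beta-\alpha\ge0$. Put
$$
L=\sqrt{TS},\qquad \nu=1+\frac Ln,\qquad
\omega(\nu)=\begin{cases}\nu&\text{if }\delta<\frac12,\\ \nu(1+\log\nu)&\text{if }\delta=\frac12,\\ \nu^{2\delta}&\text{if }\delta>\frac12.\end{cases}
$$
Theorems \ref{t2} and \ref{t3} show that an estimator based on (\ref{grid}) can attain the efficiency bound of the continuous record \emph{if and only if}
\begin{equation}\tag{C}
n\to\infty\qquad\text{and}\qquad \frac{m}{\omega(\nu)}\to\infty .
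\end{equation}
Under (C), the maximum likelihood estimator $\widehat\theta$ on the grid satisfies
$$(TS)^{3/4}(\widehat\theta-\theta)\Longrightarrow N\Big(0,\frac{9\pi\sqrt\theta}{8}\Big).$$

Since $\omega(\nu)\le\nu^2$, every fixed mesh satisfies (C), for all Hurst parameters and however $T$ and $S$ tend to infinity. For $T=S$ and a square mesh $\Delta$, the three cases of (C) read
$$\Delta=o(\sqrt T),\qquad \Delta=o\big(\sqrt{T/\log T}\big),\qquad \Delta=o\big(T^{1/(1+2\delta)}\big).$$
The first case covers all $\alpha,\beta\in[\frac12,1)$. There the number of observations need only be large compared with the \emph{square root of the area}. We also show that no deterministic arrangement of $O(\sqrt{TS})$ points suffices. These sampling results appear to be new even for the standard Brownian sheet.

The proofs rest on three facts. First, the operator that governs the likelihood is similar to its Brownian counterpart, through an infinite product of Hardy operators. Second, the information is carried by frequencies at distance of order $1/L$ from the hyperbola $\xi\eta=\theta$. Third, sampling superposes translates of this hyperbola, and because it is curved the translates overlap very little. The principle that the measure of a spectrum, rather than its diameter, governs the sampling density goes back to Landau \cite{La}. Aliased spectral densities are a classical tool for interpolating stationary fields \cite{St}.

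Section 2 collects the tools we need. Section 3 analyzes the solution and its Bessel kernel, and Section 4 treats the continuous record. We prove that (C) is sufficient in Section 5 and necessary in Section 6.

\section{Preliminaries}

With $\lambda=\sqrt{T/S}$, the field $\lambda^{\beta-\alpha}X_{\lambda t,s/\lambda}$ solves (\ref{eq}) on $K=[0,L]^2$ with the same $\theta$, and an $m\times n$ grid becomes an $m\times n$ grid. We therefore work on $K$ and write
$$\eps=1/L,\qquad a=\alpha-\tfrac12,\qquad b=\beta-\tfrac12 .$$
Points are denoted by $x=(t,s)$ and frequencies by $\zeta=(\xi,\eta)$. We set $[0,x]=[0,t]\times[0,s]$ and $\widehat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$. The symbol $\|\cdot\|$ is the $L^2$ norm or the operator norm, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm. Real linear maps are extended to complex arguments by linearity.

Fix $\Theta=(\theta_-,\theta_+)$ with $0<\theta_-<\theta_+<\infty$. Limits are taken along a sequence of $(L,m,n)$ with $L\to\infty$. In the lemmas and propositions, \emph{the parameters $\theta,\theta'\in\overline\Theta$ may vary along the sequence}, so the conclusions are uniform. In proofs we may assume that they converge, by passing to subsequences. Constants $c,C>0$ do not depend on $L,m,n,\theta,\theta'$.

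\paragraph{The fractional Brownian sheet.}
The Hilbert space $\mathcal H$ of Wiener integrands on $K$ has the norm
\begin{equation}\label{norm}
\|f\|_{\mathcal H}^2=\E|B(f)|^2=c_{\alpha,\beta}\int_{\mathbb R^2}|\widehat f(\zeta)|^2|\xi|^{-2a}|\eta|^{-2b}d\zeta .
\end{equation}
The integrands we use have the form $\int 1_{[0,x]}\,\mu(dx)$ with $\mu$ a finite complex measure. This class contains smooth functions multiplied by $1_{[0,x]}$, and linear identities extend to it from indicators by Fubini's theorem.

The Hilbert transform is bounded on $L^2(|\xi|^{-2a}d\xi)$ for $|a|<\frac12$ \cite{HMW}. Hence multiplication by the indicator of a rectangle is bounded for the norm on the right of (\ref{norm}), uniformly over rectangles with sides parallel to the axes.

Let $\mathbf I_-^a$ be the right-sided fractional integral of order $a$, a derivative if $a<0$. On test functions it is the Fourier multiplier $(-i\xi)^{-a}$. For a suitable $c_a>0$, put
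$$U_af(t)=c_a\,t^{-a}\,\mathbf I_-^a\big(u^af(u)\big)(t).$$
Then $U=U_a\otimes U_b$ extends to a unitary map $\mathcal H\to L^2(K)$, and $B(f)=W(Uf)$ for a Brownian sheet $W$ (\cite[Section 5.1]{N}, applied in each variable). Fractional integration by parts gives
\begin{equation}\label{mom}
\int_0^L U_af(t)\,t^{w-1}dt=c_a\frac{\Gamma(w-a)}{\Gamma(w)}\int_0^Lf(t)\,t^{w-1+a}dt,\qquad w=1,2,\dots
\end{equation}

Let $A$ be a symmetric Hilbert-Schmidt operator with eigenvalues $\lambda_i$. The double integral of its kernel with respect to $W$ is $I_2(A)=\sum\lambda_i(N_i^2-1)$, with $N_i$ independent and standard normal. Its variance is $2\|A\|_2^2$. If this variance converges and $\|A\|\to0$, then $I_2(A)$ is asymptotically normal by Lyapunov's theorem.

\paragraph{Efficiency.}
For a sequence of experiments put $\ell_\theta(u)=d\PP_{\theta+uL^{-3/2}}/d\PP_\theta$. Local asymptotic normality (LAN) with information $\mathcal J$ means that, under $\PP_\theta$ and for bounded $u$,
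$$\log\ell_\theta(u)=u\mathcal Z-\tfrac12u^2\mathcal J+o_{\PP}(1),\qquad \mathcal Z\Longrightarrow N(0,\mathcal J).$$
The local risk of a sequence of estimators $\theta^*$ at a fixed $\theta$ is
$$\mathcal R_\theta(\theta^*)=\sup_{r>0}\ \limsup\ \sup_{|\theta'-\theta|\le rL^{-3/2}}L^3\,\E_{\theta'}(\theta^*-\theta')^2 .$$
We use two classical results.

\begin{description}
\item[(H)] (H\'ajek and Le Cam; see \cite[Theorem 3.11.5]{VW}.) If LAN holds at $\theta$ along a subsequence, with information $\mathcal J$, then $\mathcal R_\theta(\theta^*)\ge1/\mathcal J$ for every $\theta^*$. For $\mathcal J=0$ the risk is infinite, since the local laws merge in total variation.
\item[(IH)] (\cite[Theorem III.1.1]{IH}.) Let the densities be positive and continuous in $\theta\in\overline\Theta$. Suppose that LAN holds with information $\I(\theta_0)$ whenever $\theta\to\theta_0\in\Theta$. Suppose also that, for large $L$ and all parameter values in $\overline\Theta$,
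$$\E_\theta\big|\ell_\theta(u)^{1/2}-\ell_\theta(v)^{1/2}\big|^2\le C|u-v|^2,\qquad \E_\theta\,\ell_\theta(u)^{1/2}\le Ce^{-c|u|^{2/3}} .$$
Then any maximizer $\widehat\theta$ of the likelihood over $\overline\Theta$ satisfies $L^{3/2}(\widehat\theta-\theta)\Rightarrow N(0,1/\I(\theta))$, with convergence of all moments, uniformly on compact subsets of $\Theta$.
\end{description}

\section{The solution and its Bessel kernel}

Let $V^0f(x)=\int_{[0,x]}f$ and $j(t,s)=J_0(2\sqrt{\theta ts})1_{\{t,s\ge0\}}$, where $J_0$ is the Bessel function of order $0$. Iterating (\ref{eq}) gives, for all $\alpha,\beta$, the representation used in \cite{CT}:
$$X_x=B(r_x),\qquad r_x(y)=j(x-y)1_K(y),\qquad (1+\theta V^{0*})r_x=1_{[0,x]} .$$
The operator $R=V^0(1+\theta V^0)^{-1}$ on $L^2(K)$ has kernel $j(x-y)$. Put $\Box=\partial_t\partial_s+\theta$. If $g$ is smooth with compact support in the interior of $K$, then $V^0\Box g=(1+\theta V^0)g$, and likewise for $V^{0*}$. Therefore
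\begin{equation}\label{inv}
R\,\Box g=R^*\Box g=g,\qquad \int_KX_x\,\Box g(x)\,dx=B(g).
\end{equation}
Let $\rho(x)=e^{\eps(t+s)}$. Since $\int_0^\infty e^{-zt}J_0(2\sqrt{\theta ts})dt=z^{-1}e^{-\theta s/z}$, the Fourier transform of $j/\rho$ is $1/p$, where
\begin{equation}\label{p}
p(\zeta)=(\eps+i\xi)(\eps+i\eta)+\theta,\qquad
|p(\zeta)|^2=(\xi\eta-\theta)^2+\eps^2(\xi^2+\eta^2+2\theta+\eps^2).
\end{equation}

\begin{lemma}\label{l1}
We have $\|R\|\le CL$ and $\|R\|_2^2=(\I(\theta)+o(1))L^3$.
\end{lemma}
\pf The operator $\rho^{-1}R\rho$ is the compression to $K$ of the multiplier $1/p$. Since $|p|\ge c\eps$ and $1\le\rho\le e^2$ on $K$, the first bound follows. Next,
$$L^{-3}\|R\|_2^2=\int_0^1\!\!\int_0^1(1-t)(1-s)\,L\,J_0(2L\sqrt{\theta ts})^2\,dt\,ds .$$
The function $\pi yJ_0(y)^2$ is bounded on $[0,\infty)$ and equals $1+\sin2y+o(1)$ as $y\to\infty$. By dominated convergence and the Riemann-Lebesgue lemma, the integral is
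$$\frac1{2\pi\sqrt\theta}\Big(\int_0^1(1-t)t^{-1/2}dt\Big)^2+o(1)=\I(\theta)+o(1).$$
\qed

We now locate the frequencies that carry this Hilbert-Schmidt norm. For $\phi\in L^2([0,1]^2)$ define the wave packet
$$\phi_\zeta(x)=\eps\,\phi(\eps x)\,e^{i\zeta\cdot x},\qquad\text{so that }\|\phi_\zeta\|=\|\phi\|.$$
Let $\gamma=\gamma(\xi)=(\xi,\theta/\xi)$, and let $\mathcal C$ be the span of the products $\varphi_1(t)\varphi_2(s)$ with $\varphi_1,\varphi_2\in C_c^\infty(0,1)$. For $\phi\in\mathcal C$,
\begin{equation}\label{tr}
\Box\phi_\gamma=\eps(\mathcal T\phi)_\gamma,\qquad
\mathcal T=i\frac\theta\xi\,\partial_t+i\xi\,\partial_s+\eps\,\partial_t\partial_s .
\end{equation}
If $\phi$ is bounded and $A$ is Hilbert-Schmidt, then
\begin{equation}\label{bes}
\int_0^\infty\|A\phi_{\gamma(\xi)}\|^2d\xi\le2\pi\eps\,\|\phi\|_\infty^2\|A\|_2^2 .
\end{equation}
Indeed, when $\phi\equiv1$ the packets with $\xi=\xi_0+2\pi\eps l$, $l=0,1,\dots$, are orthonormal, as one sees by integrating in $t$. We sum over $l$ and integrate over $0<\xi_0<2\pi\eps$. A general $\phi$ is absorbed into $A$ as a multiplication operator.

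From now on $I$ denotes a fixed compact interval in $(0,\infty)$. Convergence \emph{in measure} refers to Lebesgue measure in the variable $\xi$ on every such $I$. We call a bounded sequence of real operators $A$ on $L^2(K)$ \emph{negligible} if $\|A\phi_\gamma\|\to0$ in measure for every $\phi\in\mathcal C$. By density, the same then holds for every $\phi\in L^2([0,1]^2)$. By complex conjugation it also holds on compact sets of negative $\xi$.

\begin{lemma}\label{l2}
For a bounded sequence of real operators $A$, the following are equivalent:
\begin{description}
\item[(i)] $A$ is negligible;
\item[(ii)] $\|AR\|_2+\|AR^*\|_2=o(L^{3/2})$;
\item[(iii)] $\|A(R+R^*)\|_2=o(L^{3/2})$.
\end{description}
\end{lemma}
\pf Assume (i). We have $\|AR\|_2^2=\int_K\|AR(\cdot,y)\|^2dy$ and $R(x,y)=\rho(y)^{-1}\rho(x)(j/\rho)(x-y)$. Drop the factor $\rho(y)^{-1}$, extend the integral to $y\in\mathbb R^2$, and apply Plancherel's theorem in $y$. With $\phi(t,s)=e^{t+s}$ and the substitution $\eta=\theta/\xi+\eps z$, this gives
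$$L^{-3}\|AR\|_2^2\le\int_{\mathbb R^2}\|A\phi_\zeta\|^2\frac{\eps\,d\zeta}{|p(\zeta)|^2}
=\int_{\mathbb R^2}\big\|A(e^{izs}\phi)_{\gamma(\xi)}\big\|^2\mu_\eps(\xi,z)\,d\xi\,dz,$$
where
$$\mu_\eps(\xi,z)=\big[\xi^2z^2+\xi^2+(\theta/\xi+\eps z)^2+2\theta+\eps^2\big]^{-1}.$$
For every $\eps\ge0$ one computes $\int\mu_\eps\,dz=\pi/(\xi^2+\theta+\eps^2)$. Thus $\mu_\eps$ converges pointwise and its total mass converges to that of the limit. By Scheff\'e's lemma it converges in $L^1(\mathbb R^2)$. The other factor is bounded and, for each $z$, tends to zero in measure. Hence the integral tends to zero. The same argument with $\phi=e^{-t-s}$ and an extra constant applies to $R^*$. This proves (ii), which clearly implies (iii).

Assume (iii). By (\ref{inv}) and (\ref{tr}), $2\phi_\gamma=\eps(R+R^*)(\mathcal T\phi)_\gamma$. The function $\mathcal T\phi$ is a combination of three fixed functions, with coefficients bounded on $I$. So (\ref{bes}) gives
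$\int_I\|A\phi_\gamma\|^2d\xi\le C\eps^3\|A(R+R^*)\|_2^2\to0$. \qed

\begin{lemma}\label{l3}
Let $\kappa=c_ac_b(-i\xi)^{-a}(-i\theta/\xi)^{-b}$. For $\phi\in\mathcal C$ we have $\|U\phi_\gamma-\kappa\phi_\gamma\|\to0$, uniformly for $\xi\in I$.
\end{lemma}
\pf It suffices to treat one variable. Let $f(t)=\eps^{1/2}\varphi(\eps t)e^{i\xi t}$ with $\varphi\in C_c^\infty(0,1)$, and let $\psi(u)=u^a\varphi(u)$. Then
$$U_af(t)=c_a\,\eps^{1/2}(\eps t)^{-a}e^{i\xi t}\,\frac1{2\pi}\int\widehat\psi(z)\big(-i(\xi+\eps z)\big)^{-a}e^{i\eps zt}dz .$$
Since $\widehat\psi$ decreases rapidly and $|a|<1$, replacing $\xi+\eps z$ by $\xi$ changes the integral by $o(1)$, uniformly in $t$ and in $\xi\in I$. After this replacement the right side is $c_a(-i\xi)^{-a}f(t)$. Finally, $\eps^{1/2}(\eps t)^{-a}$ has norm $(1-2a)^{-1/2}$ in $L^2[0,L]$. \qed

We next express the equation in terms of $W$. Define the Hilbert-Schmidt operators
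$$V_af(t)=\frac12\int_0^t\Big[\Big(\frac tu\Big)^a+\Big(\frac ut\Big)^a\Big]f(u)\,du,\qquad V=V_a\otimes V_b .$$
Up to normalization, $V_a$ is the kernel found in \cite{KB} for one parameter. Note that $V^0=V_0\otimes V_0$ and
\begin{equation}\label{Va}
V_a\,t^{w-1}=\frac{w}{w^2-a^2}\,t^w .
\end{equation}
By (\ref{mom}) and (\ref{Va}), the integrals of $U_aV_0^*f$ and of $V_a^*U_af$ against $t^{w-1}$ both equal
$$c_a\frac{\Gamma(w-a)}{(w+a)\Gamma(w)}\int_0^Lf(t)\,t^{w+a}dt.$$
Polynomials are dense, so $UV^{0*}=V^*U$. In particular
\begin{equation}\label{wh}
(1+\theta V^*)\,Ur_x=U1_{[0,x]} .
\end{equation}

The next proposition is the reason why the Hurst parameters do not appear in $\I(\theta)$.

\begin{prop}\label{p1}
The operator $V$ is similar to $V^0$, and hence quasinilpotent. The operator $G=V(1+\theta V)^{-1}$ satisfies
$$\|G\|\le CL,\qquad \|G-R\|_2=o(L^{3/2}).$$
Consequently Lemmas \ref{l1} and \ref{l2} hold with $G$ in place of $R$.
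\end{prop}
\pf For $l\ge0$ let $H_lf(t)=\int_0^1f(rt)r^ldr$. Minkowski's inequality gives $\|H_l\|\le(l+\frac12)^{-1}$ on $L^2[0,L]$. Since $|a|<\frac12$, the numbers $a^2(l+\frac12)^{-2}$ are summable and all smaller than $1$. The product
$$E_a=\prod_{l\ge0}(1-a^2H_l^2)$$
therefore converges in norm and is invertible, with bounds independent of $L$. It multiplies $t^{w-1}$ by $e(w)=\prod_l\big(1-a^2(w+l)^{-2}\big)$, and $e(w)=(1-a^2/w^2)\,e(w+1)$. Together with (\ref{Va}), this shows that $V_aE_a=E_aV_0$ on polynomials, and hence everywhere. With $E=E_a\otimes E_b$ we obtain
$$V=EV^0E^{-1},\qquad G=ERE^{-1},\qquad \|G\|\le CL .$$

We claim that $E-1$ and $E^*-1$ are negligible. The $H_l$ commute with dilations, so we may rescale to $[0,1]$. For $\varphi\in C_c^\infty(0,1)$ and $\lambda\to\infty$, the functions $H_l(\varphi e^{i\lambda\cdot})$ and $H_l^*(\varphi e^{i\lambda\cdot})$ tend to zero pointwise by the Riemann-Lebesgue lemma. They are dominated by $H_l|\varphi|$ and $H_l^*|\varphi|$, so they tend to zero in $L^2$. This property passes to $E_a-1$ and its adjoint, because $E_a-1$ is a norm limit of polynomials in the $H_l$ without constant term. Taking tensor products proves the claim.

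Finally $(G-R)E=(E-1)R-\big((E^*-1)R^*\big)^*$, and Lemma \ref{l2} applies to both terms. \qed

The kernel of $G$ vanishes unless $y\in[0,x]$. Thus $\Gamma:=G+G^*$ satisfies
\begin{equation}\label{Ga}
\|\Gamma\|\le CL,\qquad \tfrac12\|\Gamma\|_2^2=\|G\|_2^2=(\I(\theta)+o(1))L^3 .
\end{equation}

\section{Asymptotic behavior of the estimator for a continuous record}

Put $Z(g)=W\big((1+\theta V^*)^{-1}g\big)$ for $g\in L^2(K)$. By (\ref{wh}), $X_x=Z(U1_{[0,x]})$. The functions $U1_{[0,x]}$ do not depend on $\theta$ and span a dense subspace, so observing $X$ is equivalent to observing $Z$. The field
$$Q_x=Z(V(x,\cdot))=W(G(x,\cdot))$$
is observable and adapted, and $dZ=-\theta Q\,dx+dW$. The law of $Z$ has the Girsanov density
$$\exp\Big(-\theta\int_KQ\,dZ-\frac{\theta^2}2\int_KQ^2dx\Big)$$
with respect to that of $W$ (compare \cite{SoTu}). This is the formula for a linear transformation of a Gaussian measure \cite[Section 6.4]{Bo}. The Carleman-Fredholm determinant of $1+\theta V$ equals $1$ because $V$ is quasinilpotent. The likelihood is maximized at
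$$\widetilde\theta=-\frac{\int_KQ\,dZ}{\int_KQ^2dx}.$$

\begin{theorem}\label{t1}
Let $\alpha,\beta\in(0,1)$ and $\theta>0$. As $TS\to\infty$, the continuous record is LAN with information $\I(\theta)$. Hence every estimator has local risk at least $9\pi\sqrt\theta/8$. Moreover,
$$(TS)^{3/4}(\widetilde\theta-\theta)\Longrightarrow N\Big(0,\frac{9\pi\sqrt\theta}8\Big),$$
and $\widetilde\theta\to\theta$ almost surely as $T,S\to\infty$.
\end{theorem}
\pf Put
$$\mathcal M=\int_KQ\,dW=\tfrac12I_2(\Gamma),\qquad \mathcal N=\int_KQ^2dx=\|G\|_2^2+I_2(G^*G).$$
Then $\widetilde\theta-\theta=-\mathcal M/\mathcal N$ and $\log(d\PP_{\theta+h}/d\PP_\theta)=-h\mathcal M-\frac12h^2\mathcal N$. By (\ref{Ga}), $L^{-3/2}\mathcal M\Rightarrow N(0,\I(\theta))$. Also ${\rm Var}\,\mathcal N\le2\|G\|^2\|G\|_2^2\le CL^5$, so $L^{-3}\mathcal N\to\I(\theta)$ in probability. This proves LAN and the limit law, and (H) gives the risk bound.

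For almost sure convergence we return to the original coordinates. Neither $U1_{[0,x]}$ nor the kernel of $V$ depends on the rectangle, so $W$ and $Q$ are defined on the whole quadrant. The process $\mathcal M_{T,S}$ is a two-parameter martingale, and $\mathcal N_{T,S}$ increases in each variable. By scaling, their laws depend only on $L$. Chebyshev's inequality and Cairoli's inequality $\E\sup_{[0,T]\times[0,S]}\mathcal M^2\le16\,\E\mathcal M_{T,S}^2$ (see \cite{CW}) give, for large $L$,
$$\PP\big(\mathcal N_{T,S}<\tfrac12\I(\theta)L^3\big)+\PP\Big(\sup_{[0,T]\times[0,S]}|\mathcal M|>L^2\Big)\le\frac CL .$$
This is summable over $T,S\in\{1,2,4,\dots\}$. By the Borel-Cantelli lemma and monotonicity, $\widetilde\theta-\theta=O(1/L)$ almost surely. \qed

\section{Asymptotic efficiency on a sparse grid}

We begin with an arbitrary finite set $\D\subset(0,L]^2$ of observation points. Let $\I_\D(\theta)$ be the Fisher information of $(X_x)_{x\in\D}$. By (\ref{wh}), the functions $Ur_x$, $x\in\D$, are linearly independent. Let $P$ be the orthogonal projection onto their span, computed at the value $\theta$. The data are equivalent to the linear statistics
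$$Y\Big(\sum c_xUr_x\Big)=\sum c_xX_x,$$
indexed by the range of $P$.

Let $\theta'=\theta+h$, and let $G'$ be the operator $G$ at $\theta'$. The operator $\Psi=(1+\theta V)(1+\theta'V)^{-1}$ satisfies
\begin{equation}\label{res}
\Psi=1-hG',\qquad\Psi^{-1}=1+hG,\qquad G'=G\Psi=\Psi G .
\end{equation}
By (\ref{wh}), under $\PP_{\theta'}$ we have $Y(g)=W(\Psi^*g)$. So, on the range of $P$, the covariance of $Y$ is the identity under $\PP_\theta$, and under $\PP_{\theta'}$ it is
$$\Sigma=P\Psi\Psi^*P .$$
We denote its eigenvalues on this range by $\lambda_i$. We will also use that, for symmetric $A$,
\begin{equation}\label{comp}
\|(1-P)A\|_2^2\le\|A\|_2^2-\|PAP\|_2^2\le2\|(1-P)A\|_2^2 .
\end{equation}

\begin{prop}\label{p2}
For any sequence of finite sets $\D$:
\begin{description}
\item[(i)] $\I_\D(\theta)=\frac12\|P\Gamma P\|_2^2\le(\I(\theta)+o(1))L^3$;
\item[(ii)] $L^{-3}\I_\D(\theta)-\I(\theta)\to0$ if and only if $1-P$ is negligible;
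\item[(iii)] if $L^{-3}\I_\D(\theta)\to\mathcal J$, then LAN holds with information $\mathcal J$.
\end{description}
\end{prop}
\pf The derivative of $\Sigma$ at $h=0$ is $-P\Gamma P$, which gives (i). Part (ii) follows from (\ref{Ga}), (\ref{comp}), Lemma \ref{l2} and Proposition \ref{p1}.

For (iii), let $h=uL^{-3/2}$. By (\ref{res}), $\|\Sigma-1+hP\Gamma P\|_2\le Ch^2L^{5/2}\to0$. In particular $\|\Sigma-1\|\to0$ and $\|\Sigma-1\|_2$ is bounded. Therefore, under $\PP_\theta$,
\begin{align*}
\log\ell_\theta(u)&=\tfrac12I_2(1-\Sigma^{-1})+\tfrac12\sum_i(1-\lambda_i^{-1}-\log\lambda_i)\\
&=\tfrac12I_2(\Sigma-1)-\tfrac14\|\Sigma-1\|_2^2+o_\PP(1)
=-\tfrac h2I_2(P\Gamma P)-\tfrac{h^2}2\I_\D(\theta)+o_\PP(1).
\end{align*}
The variable $\frac12L^{-3/2}I_2(P\Gamma P)$ has variance $L^{-3}\I_\D(\theta)$. It is asymptotically normal because $\|P\Gamma P\|\le CL$. \qed

For the rest of this section $\D$ is the $m\times n$ grid. Its dual lattice is
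$$\Lambda=d_1\mathbb Z\times d_2\mathbb Z,\qquad d_1=2\pi\eps m,\quad d_2=2\pi\eps n .$$
The field $X$ is not stationary, but the following functions play the part of a spectral density:
$$F^0_\theta(\zeta)=\frac{\eps^2|\xi|^{-2a}|\eta|^{-2b}}{|p(\zeta)|^2},\qquad
F_\theta(\zeta)=\frac{(|\xi|+\eps)^{-2a}(|\eta|+\eps)^{-2b}}{1+\xi^2+\eta^2+L^2(\xi\eta-\theta)^2}.$$
Write $\mathcal S(f)=\frac{L^2}{mn}\sum_{x\in\D}f(x)X_x$ for the Riemann sum of $fX$.

\begin{lemma}\label{l4}
Let $\psi$ range over a bounded subset of a finite-dimensional subspace of $\mathcal C$. For all $\zeta$, all bounded $(c_k)_{k\in\Lambda}$ and either sign,
\begin{equation}\label{wt}
\int_{\mathbb R^2}\Big|\sum_kc_k\widehat{\psi_{\zeta+k}}\Big|^2(F_\theta^0)^{\pm1}\le C\sum_k|c_k|^2F_\theta(\zeta+k)^{\pm1}.
\end{equation}
Moreover,
\begin{equation}\label{rs}
\eps^2\E_\theta|\mathcal S(\psi_\zeta)|^2\le C\sum_{k\in\Lambda}F_\theta(\zeta+k),\qquad
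\eps^2\E_\theta\Big|\mathcal S(\psi_\zeta)-\int_K\psi_\zeta X\Big|^2\le C\sum_{k\in\Lambda\setminus0}F_\theta(\zeta+k).
\end{equation}
\end{lemma}
\pf We have $\widehat{\psi_\zeta}(\zeta')=L\widehat\psi(L(\zeta'-\zeta))$. Since $L\Lambda\subset2\pi\mathbb Z^2$, also $\sum_k|\widehat\psi(\cdot-Lk)|\le C$. By the Cauchy-Schwarz inequality, the left side of (\ref{wt}) is at most
$$C\sum_k|c_k|^2\int_{\mathbb R^2}|\widehat\psi(z)|\,F^0_\theta(\zeta+k+\eps z)^{\pm1}dz .$$
By (\ref{p}), $|p(\zeta)|\ge c\eps(1+|\zeta|)$. Hence the ratio $|p(\zeta+\eps z)|/|p(\zeta)|$ and its inverse are at most $C(1+|z|)^2$. In addition,
$$\int_{\mathbb R}(1+|y|)^{-3}|\xi+\eps y|^\sigma dy\le C(|\xi|+\eps)^\sigma\qquad(|\sigma|<1).$$
These two bounds and the rapid decrease of $\widehat\psi$ prove (\ref{wt}).

For a finite complex measure $\mu$ on $K$ we have $\int X\,d\mu=B(f)$, where
$$f(y)=\frac{1_K(y)}{\rho(y)}\int(j/\rho)(x-y)\,\rho(x)\,\mu(dx).$$
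The function $1_K/\rho$ is an average of indicators of rectangles $[0,x]$. Multiplication by it is therefore bounded for the norm (\ref{norm}), uniformly in $L$. It follows that
$$\eps^2\,\E_\theta\Big|\int X\,d\mu\Big|^2\le C\int|\widehat{\rho\mu}|^2F_\theta^0 .$$
Put $\chi=e^{t+s}\psi$. For the two measures appearing in (\ref{rs}), Poisson's formula gives $\widehat{\rho\mu}=\sum_k\widehat{\chi_{\zeta+k}}$, the sum being over $\Lambda$ and over $\Lambda\setminus0$ respectively. Now apply (\ref{wt}). \qed

The next lemma is the central estimate. It allows two different parameter values, so that it also prevents distant values of $\theta$ from being confused through aliasing.

\begin{lemma}\label{l5}
Assume {\rm (C)}. Let $\theta,\theta'\in\overline\Theta$ and $\gamma(\xi)=(\xi,\theta/\xi)$. Then
$$\mathcal A_{\theta'}(\xi):=\sum_{k\in\Lambda\setminus0}F_{\theta'}(\gamma(\xi)+k)\longrightarrow0\quad\text{in measure.}$$
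\end{lemma}
\pf Since $\omega(\nu)\ge\nu$, condition (C) implies that $m$, $n$ and $mn/L$ tend to infinity. Fix $I$ and a large constant $M\ge2$ depending only on $I$ and $\Theta$. Write $h=\theta'-\theta$ and
$$(\xi',\eta')=\gamma(\xi)+k,\qquad q_k(\xi)=\xi'\eta'-\theta'=k_2\xi+k_1\theta/\xi+k_1k_2-h .$$

\emph{Step 1: the terms with $|k_1|,|k_2|\le M$.}
If $|q_k|<\theta'/2$, then $|\xi'|$ and $|\eta'|$ are bounded above and below. So in all cases
$$F_{\theta'}(\xi',\eta')\le C\eps^2(|\xi'|+\eps)^{-2a}(|\eta'|+\eps)^{-2b}+\frac{C}{1+L^2q_k^2}.$$
Comparison with an integral gives
$$\eps\sum_{|k_1|\le M}(|\xi'|+\eps)^{-2a}\le C(\eps+\eps^{1-2a}+1/m)\to0,$$
and similarly in the second variable. It remains to sum $A_k=\int_I(1+L^2q_k^2)^{-1}d\xi$.

Suppose first that $k=(ld_1,0)$ with $l\ne0$, so that $q_k=k_1\theta/\xi-h$. Outside a range $c|h|\le|k_1|\le C|h|$ we have $|q_k|\ge c|k_1|$ on $I$, and so $A_k\le C(ml)^{-2}$. Inside this range we use $|q_k'|\ge c|k_1|$, which gives $A_k\le C/(m|l|)$. The endpoints of the range have bounded ratio, so all these terms add up to $O(1/m)$. The terms with $k_1=0$ add up to $O(1/n)$ in the same way.

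Now let $k_1k_2\neq0$. The quadratic polynomial $\xi q_k(\xi)=k_2\xi^2+(k_1k_2-h)\xi+\theta k_1$ has discriminant
$$D_k=(k_1k_2-c_+)(k_1k_2-c_-),\qquad c_\pm=\big(\sqrt\theta\pm\sqrt{\theta'}\big)^2 .$$
The roots of $\xi q_k(\xi)-i\eps$ are not real and their sum is real. Exactly one of them lies in the upper half plane, and the residue theorem gives
$$A_k\le C\int_{\mathbb R}\frac{\eps^2\,d\xi}{\eps^2+(\xi q_k)^2}
=C\eps\,{\rm Im}\int_{\mathbb R}\frac{d\xi}{\xi q_k-i\eps}\le\frac{C\eps}{|D_k+4i\eps k_2|^{1/2}} .$$
Since $c_+-c_-=4\sqrt{\theta\theta'}$, one of the two factors of $D_k$ is bounded away from zero. Thus
$$A_k\le C\eps\,|k_2|^{-1/2}\sum_\pm\big(|k_1-c_\pm/k_2|+\eps\big)^{-1/2}.$$
Summing over $|k_1|\le M$ and then over $0<|k_2|\le M$, we get at most
$$\frac{C\eps}{d_2}\Big(\eps^{-1/2}+\frac1{d_1}\Big)\le C\Big(\frac{\sqrt L}n+\frac L{mn}\Big).$$
Using $\theta/\xi$ as the variable of integration gives the same bound with $m$ and $n$ exchanged. As $\max(m,n)\ge\sqrt{mn}$, the smaller of the two bounds tends to zero.

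\emph{Step 2: the terms with $|k_1|>M$.}
Put
$$v=\eta'-\frac{\theta'}{\xi'}=k_2+\frac\theta\xi-\frac{\theta'}{\xi+k_1}.$$
For $M$ large we have $|\xi'|\asymp|k_1|$ and $c\le|dv/d\xi|\le C$ on $I$. Since $q_k=\xi'v$,
$$F_{\theta'}(\xi',\eta')\le C|k_1|^{-2a-2}(|\eta'|+\eps)^{-2b}(1+L|v|)^{-2}.$$
Fix $0<\tau<1$ and let $I_\tau=\{\xi\in I:{\rm dist}(\theta/\xi,d_2\mathbb Z)\ge\tau/\nu\}$. Because $1+1/d_2\le\nu$, the set $I\setminus I_\tau$ has measure at most $C\tau$.

On $I_\tau$ we have $|\eta'|\ge\tau/\nu$ for every $k_2$. Also $\nu\le2L$. So $|\eta'|+\eps$ is comparable to $|\eta'|+1/\nu$, with constants depending on $\tau$. The ratio of $|\eta'|+1/\nu$ to $|\theta'/\xi'|+1/\nu$, and its inverse, are at most $1+\nu|v|\le1+2L|v|$. Hence, on $I_\tau$,
$$F_{\theta'}(\xi',\eta')\le C_\tau\,w(|k_1|)\,(1+L|v|)^{2|b|-2},\qquad w(y)=y^{-2a-2}\min(y,\nu)^{2b}.$$
Fix $k_1$. As $k_2$ varies, the intervals $v(I)$ cover each real number at most $C\nu$ times. Since $2-2|b|>1$,
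$$\sum_{k_2}\int_I(1+L|v|)^{2|b|-2}d\xi\le C\eps\nu .$$
The function $w$ is decreasing. For a lattice point $k_1>M$ we compare $w(k_1)$ with the average of $w$ over $[k_1-d_1/2,k_1]\subset[1,\infty)$. The integral over $I_\tau$ of all terms with $|k_1|>M$ is then at most
$$\frac{C_\tau\eps\nu}{d_1}\int_1^\infty w(y)\,dy
\le\frac{C_\tau\nu}m\Big(\int_1^\nu y^{2\delta-2}dy+\nu^{2\delta-1}\Big)\le C_\tau\frac{\omega(\nu)}m\longrightarrow0 .$$
Since $\tau$ is arbitrary, the sum of these terms tends to zero in measure.

\emph{Step 3: the terms with $|k_2|>M$.}
Repeat Step 2 with the coordinates exchanged. Now $\delta$ is replaced by $-\delta\le0$, so the integral of $w$ is bounded. The final bound becomes $C_\tau(1+L/m)/n$, which tends to zero. \qed

\begin{prop}\label{p3}
Assume {\rm (C)}. Then $1-P$ is negligible. Moreover, for large $L$ and all $\theta,\theta+h\in\overline\Theta$, the laws of the grid observations satisfy
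\begin{equation}\label{aff}
\E_\theta\Big(\frac{d\PP_{\theta+h}}{d\PP_\theta}\Big)^{1/2}\le\exp\big(-c\min(L^3h^2,L)\big).
\end{equation}
\end{prop}
\pf Let $\phi\in\mathcal C$ and $\psi=\mathcal T\phi$. Define $g_\xi$ in the range of $P$ by $Y(g_\xi)=\eps\kappa^{-1}\mathcal S(\psi_\gamma)$. Under $\PP_\theta$, (\ref{inv}) and (\ref{tr}) give $\eps\int\psi_\gamma X=W(U\phi_\gamma)$. So $\|\kappa g_\xi-U\phi_\gamma\|^2\le C\mathcal A_\theta(\xi)$ by (\ref{rs}). Lemmas \ref{l3} and \ref{l5} now show that
\begin{equation}\label{app}
\|g_\xi-\phi_\gamma\|\to0\quad\text{in measure.}
\end{equation}
Thus $1-P$ is negligible.

The left side of (\ref{aff}) equals
$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\le e^{-c\mathcal E},\qquad \mathcal E=\sum_i\min\big(1,(\lambda_i-1)^2\big).$$
We must prove that $\mathcal E\ge c\min(L^3h^2,L)$. If this failed, the ratio of $\mathcal E$ to $\min(L^3h^2,L)$ would tend to zero along some subsequence and some choice of $\theta$ and $\theta'=\theta+h$. Passing to a further subsequence, we may assume that one of the following two cases holds.

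\emph{Case 1: $L|h|$ is bounded.} Then $\Psi$ and $\Psi^{-1}$ are bounded. By (\ref{res}), the operator $\Xi=\Psi\Psi^*-1$ has the two expressions
$$\Xi=-h\Psi(G+G'^*)=-hG\Psi-hG^*\Psi^*+h^2G\Psi G'^* .$$
The kernels of $G$ and $G'^*$ have disjoint supports, up to a null set. So the first expression gives $\|\Xi\|_2\ge c|h|\,\|G\|_2\ge c|h|L^{3/2}$. Since $1-P$ is negligible, the second gives $\|(1-P)\Xi\|_2=o(|h|L^{3/2})$. By (\ref{comp}), $\sum(\lambda_i-1)^2\ge cL^3h^2$. The $\lambda_i$ are bounded, and therefore $\mathcal E\ge cL^3h^2$.

\emph{Case 2: $L|h|\to\infty$.} Take $\|\phi\|=1$. On $I$ we have $F_{\theta'}(\gamma)\le C(Lh)^{-2}$. The first bound in (\ref{rs}), applied at $\theta'$, and Lemma \ref{l5} give
$$\langle\Sigma g_\xi,g_\xi\rangle=\E_{\theta'}|Y(g_\xi)|^2\le C\big((Lh)^{-2}+\mathcal A_{\theta'}(\xi)\big)\to0\quad\text{in measure.}$$
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with $\lambda_i\le\frac12$. Then $\|g_\xi-\Pi g_\xi\|^2\le2\langle\Sigma g_\xi,g_\xi\rangle$. With (\ref{app}), this shows that $\|\Pi\phi_\gamma\|\to1$ in measure. By (\ref{bes}),
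$$1-o(1)\le\int_1^2\|\Pi\phi_\gamma\|^2d\xi\le C\eps\,{\rm rank}\,\Pi .$$
Hence $\mathcal E\ge\frac14{\rm rank}\,\Pi\ge cL$.

In both cases we reach a contradiction. \qed

We can now prove that (C) is sufficient.

\begin{theorem}\label{t2}
Let $0<\alpha\le\beta<1$, let $TS\to\infty$, and assume {\rm (C)}. Let $\widehat\theta$ maximize over $\overline\Theta$ the likelihood of the observations (\ref{grid}). Then these observations are LAN with information $\I(\theta)$, and
$$(TS)^{3/4}(\widehat\theta-\theta)\Longrightarrow N\Big(0,\frac{9\pi\sqrt\theta}8\Big)$$
with convergence of all moments, uniformly on compact subsets of $\Theta$. In particular, for every $\theta\in\Theta$ the risk $\mathcal R_\theta(\widehat\theta)$ equals the bound $9\pi\sqrt\theta/8$ of the continuous record.
\end{theorem}
\pf We check the hypotheses of (IH). Uniform LAN follows from Propositions \ref{p2} and \ref{p3}. Differentiating the square root of the density in $\theta$ gives
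$$\E_\theta\big|\ell_\theta(u)^{1/2}-\ell_\theta(v)^{1/2}\big|^2\le\frac{|u-v|^2}{4L^3}\,\sup_{\overline\Theta}\I_\D\le C|u-v|^2 .$$
Since $\Theta$ is bounded, admissible values of $u$ satisfy $|u|^{2/3}\le CL$. So (\ref{aff}) gives
$\E_\theta\,\ell_\theta(u)^{1/2}\le e^{-c\min(u^2,L)}\le Ce^{-c|u|^{2/3}}$. \qed

\section{Loss of efficiency below the threshold}

We now show that the sampling condition cannot be weakened. The first obstruction applies to every choice of points.

\begin{prop}\label{p4}
For arbitrary finite sets $\D$ we have $\I_\D(\theta)\le CL^2|\D|$. If $1-P$ is negligible, then $|\D|/L\to\infty$.
\end{prop}
\pf The operator $P\Gamma P$ has rank at most $|\D|$ and norm at most $CL$, which gives the first claim. For the second, take $\phi\equiv1$ and $A=P$ in (\ref{bes}). For every $I$,
$$2\pi\frac{|\D|}L\ge\int_I\|P\phi_\gamma\|^2d\xi\longrightarrow|I| ,$$
and $|I|$ can be taken arbitrarily large. \qed

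For grids with $\delta\ge\frac12$ there is a second obstruction. On the grid, a wave packet can be imitated by high frequencies that the noise excites strongly.

\begin{prop}\label{p5}
If $\D$ is the $m\times n$ grid and $1-P$ is negligible, then {\rm (C)} holds.
\end{prop}
\pf Take $I=[1,2]$, a nonzero $\phi\in\mathcal C$, and $\psi=\mathcal T\phi$. No directional derivative of $\phi$ vanishes identically. By compactness, $\|\psi\|\ge c$ on $I$ for large $L$. By negligibility and Lemma \ref{l3},
\begin{equation}\label{neg}
\|(1-P)U\psi_\gamma\|\to0\quad\text{in measure.}
\end{equation}

Suppose that a finite sum $g=L\sum_{k\in\Lambda}c_k\phi_{\gamma+k}$ vanishes on $\D$. We claim that
\begin{equation}\label{dual}
|\langle\psi_\gamma,\Box g\rangle|^2\le C\,\|(1-P)U\psi_\gamma\|^2\sum_k\frac{|c_k|^2}{F_\theta(\gamma+k)} .
\end{equation}
By (\ref{inv}), $\int r_x\,\Box g=g(x)=0$ for $x\in\D$. On the left we may therefore replace $\psi_\gamma$ by $f=\psi_\gamma-\sum_{x\in\D}z_xr_x$, with the $z_x$ chosen so that $\|f\|_{\mathcal H}=\|(1-P)U\psi_\gamma\|$. We have $|\widehat{\Box g}|=|\xi\eta-\theta|\,|\widehat g|\le|p|\,|\widehat g|$. Plancherel's theorem and the Cauchy-Schwarz inequality give
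$$|\langle f,\Box g\rangle|^2\le C\|f\|_{\mathcal H}^2\int\frac{|\eps\widehat g|^2}{F^0_\theta},$$
and (\ref{wt}) proves (\ref{dual}).

\emph{Step 1: $m$ and $n$ tend to infinity.} Suppose that $\min(m,n)\le m_0$ along a subsequence. Choose $\phi$ supported in $(0,1/m_0)^2$. Then $g=L\phi_\gamma$ vanishes on $\D$, and $\Box g=\psi_\gamma$. Since $F_\theta(\gamma)\ge c$ on $I$, (\ref{dual}) contradicts (\ref{neg}).

\emph{Step 2: a lower bound for the aliases.} Suppose that (C) fails. By Step 1, $m\le C\omega(\nu)$ along a subsequence. There $\nu\to\infty$ and $d_2\asymp1/\nu$. If $\delta<\frac12$, then $mn\le CL$, which contradicts Proposition \ref{p4}.

So let $\delta\ge\frac12$. Since $\delta<1$, we can choose $0<\sigma<\frac13$ with $\omega(\nu)\le C\nu^{2-3\sigma}$. Fix $\xi\in I$. For each integer $1\le l\le\nu^\sigma$, choose $k_2\in d_2\mathbb Z$ such that
$$\eta'=\theta/\xi+k_2\in[ld_2,(l+1)d_2).$$
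Then $\eta'\asymp l/\nu$ and $m\eta'^2\le C\nu^{-\sigma}\to0$. In particular $k_2\ne0$. The interval $|\xi'-\theta/\eta'|\le\eps/\eta'^2$ contains at least $c/(m\eta'^2)$ points $\xi'\in\xi+d_1\mathbb Z$. At each of them $|\xi'\eta'-\theta|\le\eps/\eta'\le1/n$. Hence $\xi'\asymp1/\eta'$ and $F_\theta(\xi',\eta')\ge c\,\eta'^{\,2-2\delta}$. Summing, we obtain, uniformly on $I$,
$$\mathcal A_\theta(\xi)\ge\frac cm\sum_{1\le l\le\nu^\sigma}\Big(\frac\nu l\Big)^{2\delta}\ge c\,\frac{\omega(\nu)}m\ge c .$$

\emph{Step 3: a perturbation that the grid does not see.} Let $\Lambda'\subset\Lambda\setminus0$ be the finite set of vectors used in Step 2, and let $\mathcal A'=\sum_{k\in\Lambda'}F_\theta(\gamma+k)\ge c$. Put
$$c_0=1,\qquad c_k=-F_\theta(\gamma+k)/\mathcal A'\quad(k\in\Lambda'),$$
and $c_k=0$ otherwise. Since $\sum c_k=0$ and $e^{ik\cdot x}=1$ on the grid, $g$ vanishes on $\D$. The sum on the right of (\ref{dual}) equals $1/F_\theta(\gamma)+1/\mathcal A'$, which is bounded.

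For $k\ne0$, the symmetry of $\Box$ and (\ref{tr}) give
$$\langle\psi_\gamma,L\,\Box\phi_{\gamma+k}\rangle=\langle(\mathcal T\psi)_\gamma,\phi_{\gamma+k}\rangle
=\int_{[0,1]^2}(\mathcal T\psi)\,\overline\phi\,e^{-iLk\cdot x}dx=O\Big(\frac1{\min(m,n)}\Big).$$
As $\sum_{k\ne0}|c_k|=1$, it follows that $\langle\psi_\gamma,\Box g\rangle=\|\psi\|^2+o(1)$ uniformly on $I$. Again (\ref{dual}) contradicts (\ref{neg}). \qed

\begin{theorem}\label{t3}
Let $0<\alpha\le\beta<1$ and $\theta>0$, and let $TS\to\infty$. Suppose that $X$ is observed either
\begin{description}
\item[(i)] on $m\times n$ grids that do not satisfy {\rm (C)}, or
\item[(ii)] at $N$ arbitrary deterministic points, where $N/\sqrt{TS}$ does not tend to infinity.
\end{description}
Then every sequence of estimators satisfies
$$\mathcal R_\theta(\theta^*)>\frac{9\pi\sqrt\theta}8 .$$
If $N=o(\sqrt{TS})$, then $\mathcal R_\theta(\theta^*)=\infty$, so even the rate $(TS)^{3/4}$ is unattainable.
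\end{theorem}
\pf By Propositions \ref{p4} and \ref{p5}, $1-P$ is not negligible. By Proposition \ref{p2}, there is a subsequence along which $L^{-3}\I_\D(\theta)\to\mathcal J<\I(\theta)$, and LAN holds along it with information $\mathcal J$. If $N=o(L)$, then $\mathcal J=0$ by Proposition \ref{p4}. Both conclusions follow from (H). \qed

\begin{remark}
When $|\alpha-\beta|<\frac12$, condition {\rm (C)} says exactly that $m$, $n$ and $mn/\sqrt{TS}$ tend to infinity. By Theorems \ref{t2} and \ref{t3}, if some deterministic design of $N$ points attains the bound of the continuous record, then so does the grid with $m=n=\lfloor\sqrt N\rfloor$.
\end{remark}

\end{document}
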